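# Theoretical Limits of Counting Entities under Microclustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johndrow, Lum and Dunson showed that assigning records to $N$ entities is inaccurate unless the features distinguish on the order of $N$ values, and suggested that coarser inferences may need much less. We determine how much less for the number of distinct entities in a database. We treat two models: equally likely names recorded without error, and Gaussian noise of known variance in fixed dimension, around means drawn from an unknown Lipschitz density on a cube. Cluster sizes are independent of one another and of the features, and have an unknown common law with bounded second moment.

Let $\lambda$ be the number of entities per distinguishable feature value, so that maximum likelihood assignment has accuracy $O(1/\lambda)$. We show that the count can be estimated with vanishing relative error, uniformly over the model, if and only if $\lambda=o(\log^3N)$. For $\log N\ll\lambda\ll\log^3N$, the minimax relative error is $\exp\{-\Theta(\sqrt{\log^3N/\lambda})\}$. The same holds if the cluster size $n$ has $\mathbb E\exp(n^\beta)$ bounded for some $0<\beta<1/2$, whereas for $\beta\ge1/2$ the condition becomes $\lambda\le N^{o(1)}$. We also find the exact condition for consistency when a growing cap on cluster size is added to the second moment bound.

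## 1 Introduction

A database of casualties compiled from testimony typically mentions some victims once and others many times. The first question asked of it is how many different people it documents. Without identifiers, two similar records may describe one person or two, and the usual answer is to cluster the records and count the clusters. Since the clusters are numerous and small, this is a microclustering problem in the sense of Miller et al. [13].

Johndrow, Lum and Dunson [11] showed that the clustering step is fragile. For $N$ means spread over an interval of length $\ell$ and noise of standard deviation $\sigma$, their maximum likelihood assignment needs $\ell/\sigma=\Omega(N)$, even when all parameters are known. They also gave a simulation in which population size was estimated well despite poor assignments, and asked which functionals remain estimable.

Other work approaches this question from several sides. Steorts et al. [19] bound the error of the linkage itself. Chen et al. [5] estimate the number of entities when selected pairs of records can be checked. Račinskij et al. [16] estimate population size from two lists without declaring links. Bai and Hsing [1] and Jiao et al. [10] determine when dependence between two unlinked lists can be detected, which requires far less separation than linking them. In these two-list problems an entity has at most two records. To our knowledge, the separation needed for counting when cluster sizes have an unknown law has not been determined.

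We show that, with a second moment bound on cluster size, the requirement in one dimension is exactly
$$
\ell/\sigma\gg N/\log^3N .
$$
Counting is therefore possible when almost every assignment is wrong, but the gain is only polylogarithmic. Bounding any fixed number of further moments does not improve it. The picture changes at tails of order $\exp(-\sqrt n)$, the boundary in Hardy's criterion for the moment problem [9].

For names, our problem is a form of decompounding [3] with many jumps per observation. In related decompounding models, Duval and Kappus [8] allow the number of jumps to grow logarithmically, and Duval [7] proves impossibility under polynomial growth. For positive integer jumps, our results locate the transition. They also cover noisy features, where the records do not separate into independent groups.

Several ingredients come from elsewhere. Moment matching is standard in support size and distinct element problems [20, 21]. Analytic continuation from a small set near the boundary of a disc [2] produces a cubic exponent in trace reconstruction [6, 14] and population recovery [15], and the last paper also uses linear programming estimators. Our lower bound uses a signed measure on the squares, following Špalek [18]; see [4] for versions with decaying weights. We damp it by a polynomial analogue of Ingham's product [17].

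## 2 Preliminaries

There are $K$ entities, where $K\in[N,4N]$ is unknown and $N$ is a known scale. Entity $k$ has a feature $\mu_k\sim F$ and a number of records $n_k\sim\rho$, where $\rho$ is a law on $\{1,2,\dots\}$. These variables are all independent. Given them, the records are independent, and those of entity $k$ have density $\phi(y\mid\mu_k)$. We observe the unordered collection of records.

We consider two models, corresponding to the two settings of [11].

* **Names.** $F$ is uniform on $M$ known names, and $y=\mu$. Put $\lambda=N/M$.
* **Gaussian features.** The dimension $p$ is fixed, and $y\sim\mathcal N(\mu,\sigma^2I_p)$ with $\sigma\in(0,1]$ known. The law $F$ has an unknown density $f$ on $[0,1]^p$, with Lipschitz constant at most $B$ on that cube. Put $\lambda=N\sigma^p$.

In both cases $\lambda$ measures crowding. With known Gaussian means, maximum likelihood assigns a record correctly with average probability
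$$
\frac1K\int\max_k\phi(y\mid\mu_k)\,dy\le\frac1K\Big(1+\frac1{\sqrt{2\pi}\sigma}\Big)^p\le\frac{2^p}{\lambda}.
$$
For names the corresponding bound is $1/\lambda$.

The size law is restricted by
$$
\sum_jw(j)\rho_j\le B,\qquad \rho_j=0\ \text{ for }j>J. \tag{1}
$$
Here $w$ is fixed, $B>w(1)$, and $w(j)\ge aj^2$ for some $a>0$. The largest cluster then has size $O_P(\sqrt N)$, so the microclustering property holds. We take $J=\infty$ except in Section 3.3. We call $w$ *permissive* if, after decreasing $a$ if necessary,
$$
aj^2\le w(j)\le a^{-1}\exp(j^\beta)\quad\text{for some }0<\beta<1/2. \tag{2}
$$
Examples are $w(j)=j^2$, every higher power, and $\exp(j^{0.49})$.

The minimax relative error is
$$
R_N=\inf_{\widehat K}\ \sup\ \mathbb E\,|\widehat K-K|/K,
$$
where the supremum is over $K$, $\rho$ and, in the Gaussian model, $f$. We write $L=\log N$. Positive constants $c,C$ depend only on $p,w,B$ and may change from line to line. Proofs are in the Appendix.

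### 2.1 A lower bound for arbitrary features

The obstruction to counting does not depend on the form of the noise. For any known $F$ and $\phi$, let $\bar\phi(y)=\int\phi(y\mid\mu)\,F(d\mu)$, and put
$$
\chi=\sup_\mu\int\frac{\phi(y\mid\mu)^2}{\bar\phi(y)}\,dy,\qquad \lambda_*=N/\chi .
$$
The supremum is over the possible feature values. The number $\chi$ plays the role of the number of distinguishable values.

**Theorem 2.1 (Infeasibility of counting).** *Let $w$ be permissive. There are $c,C>0$, depending only on $w,B$, such that for any known $F$ and $\phi$, if $N\ge C$ and $\lambda_*\ge CL$, then*
$$
R_N\ge c\exp\Big(-C\sqrt{L^3/\lambda_*}\Big).
$$
*This remains true if no entity may have more than $32L^2$ records.*

The exponent three arises as follows. Two populations with cluster sizes up to about $m^2$ can have substantially different numbers of entities while agreeing in the expected numbers of records, within-entity pairs, triples, and so on up to order $m$. Against a background of singletons, the remaining signal has squared size at most about $N^2(Cm^3/\lambda_*)^m$. This is negligible when $m$ is a multiple of $\log N$ and $\lambda_*$ is a large multiple of $m^3$.

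### 2.2 Names, noise and dimension

For names, $\chi=M$.

For Gaussian features, take $F$ uniform and first let $p=1$. Every $\mu\in[0,1]$ is an endpoint of a subinterval of length $\sigma/2$. With $z=(y-\mu)/\sigma$, this gives
$$
\bar\phi(y)\ge(\sigma/2)\,\phi(y\mid\mu)\,e^{-|z|/2-1/8}.
$$
Hence $\chi\le4e^{1/4}/\sigma\le6/\sigma$. Taking products, we obtain in both models
$$
\lambda_*\ge6^{-p}\lambda, \tag{3}
$$
where we set $p=1$ for names.

The constants in Theorem 2.1 do not involve $p$. So for permissive $w$ and a fixed noise level, consistent counting requires the dimension to grow at least logarithmically in $N$.

## 3 Counting when entity resolution is poor

We now construct an estimator that attains the lower bound, up to constants in the exponent, in the two models of Section 2.

### 3.1 Estimation procedure

For a finite signed measure $\nu$ on $\{1,2,\dots\}$ with a finite first moment, put
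$$
\psi_\nu(s)=\sum_j\nu_j\{1-(1-s)^j\}.
$$
Thus $\psi_\nu(1)$ is the total mass. Set $\Psi_\nu=\psi_\nu$ for names, and
$$
\Psi_\nu(s)=\int_{\mathbb R^p}\psi_\nu\big(se^{-|x|^2/4}\big)\,dx
$$
for Gaussian features. The procedure estimates $\Psi_\nu$ near zero and extrapolates to $\psi_\nu(1)$.

If $\lambda>N^{1/(16p)}$, or if $N$ is below a sufficiently large constant, return $\widehat K=N$. Otherwise, in the Gaussian model, proceed as follows.

1. If $\lambda<L$, add independent Gaussian noise to the records so that $\lambda=L$, and update $\sigma$.

2. Divide the cube into blocks of side $\delta=1/\lceil N^{1/(4p)}\rceil$. In each block, take a maximal grid of points $v$ with spacing $\sigma L$ and at distance at least $\sigma L$ from the boundary of the block. Put
$$
h_v(y)=2^{p/2}e^{-|y-v|^2/(2\sigma^2)},\qquad Z_v(s)=\prod_i\{1-sh_v(y_i)\},
$$
where the product is over all records.

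3. Let $r=c_0\sqrt{L/\lambda}$, for a small constant $c_0\le2^{-p/2-1}$ specified in the Appendix. In each block, let $\bar Z(s)$ be the average of the $Z_v(s)$. Compute $\widehat\Psi(s)=-\lambda^{-1}\log\bar Z(s)$ at $\lceil N^{1/8}\rceil+1$ equally spaced points of $[0,r]$, including the endpoints.

4. In each block, choose $\widehat\nu\ge0$ to minimize the largest value of $|\Psi_{\widehat\nu}-\widehat\Psi|$ at these points, subject to
$$
\sum_jw(j)\widehat\nu_j\le4B(1+B\sqrt p),\qquad \widehat\nu_j=0\ \text{ for }j>\min(J,N).
$$
This is a linear program.

5. Return $\widehat K=N\delta^p\sum_{\text{blocks}}\psi_{\widehat\nu}(1)$.

For names, replace the first two steps as follows. Form as many disjoint pools of $\lceil L/\lambda\rceil$ names as possible, and multiply $\lambda$ by the pool size. Let $h_v$ be the indicator of pool $v$, and use a single block, with $\delta=1$.

**Theorem 3.1 (Threshold and rate).** *In the name model and the Gaussian model, this estimator satisfies*
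$$
\sup\ \mathbb E\,|\widehat K-K|/K\le C\exp\Big(-c\min\big\{L,\sqrt{L^3/\lambda}\big\}\Big).
$$
*If $w$ is permissive, then*
$$
R_N\to0\quad\Longleftrightarrow\quad\lambda=o(\log^3N),
$$
*and $\log(1/R_N)\asymp\sqrt{L^3/\lambda}$ whenever $L\ll\lambda\ll L^3$.*

For example, at $\lambda=\log^2N$, maximum likelihood with known means has accuracy $O(\log^{-2}N)$. Yet the count can be recovered without the means, with relative error $O(e^{-c\sqrt{\log N}})$.

### 3.2 The effect of the tail of the cluster size distribution

Theorem 3.1 gives the same threshold for all permissive weights. The exponent $1/2$ in (2) cannot be improved.

**Theorem 3.2 (Light tails).** *In either model, let $w(j)=\exp(j^\beta)$ for a fixed $\beta\ge1/2$, and let $B>e$. Then $R_N\to0$ if and only if $\log(2+\lambda)=o(\log N)$.*

The tolerable crowding thus jumps from polylogarithmic to any subpolynomial order. Even so, no tail bound of this kind permits $\lambda=N^{0.01}$.

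### 3.3 Case where the largest cluster is limited

Microclustering is usually formulated as a restriction on the growth of the largest cluster. The next result shows how strong that restriction must be to help.

**Theorem 3.3 (Growing caps).** *In either model, let $w$ be permissive and let $J=J_N\to\infty$ in (1). Then $R_N\to0$ if and only if*
$$
\min\left\{\frac{\lambda}{L^3},\ \frac{\sqrt J}{L}\log\Big(2+\frac\lambda{L^3}\Big)\right\}\longrightarrow0 .
$$

A cap of order $\log^2N$ or larger leaves the threshold unchanged. A growing cap that is $o(\log^2N)$ raises it.

## 4 Discussion

The suggestion in [11] that coarse inference can survive the failure of entity resolution is correct for the number of distinct entities, and Theorems 3.1–3.3 give its extent. Under moment assumptions alone, the tolerable crowding grows by a factor of just under $\log^3N$, and no estimator does better. Larger gains require information about the rare entities with many records.

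There is no conflict with the simulation in [11], which uses known means and a fixed number of independent lists. We have not treated list labels, entities with no records, or unknown noise variance. The constants in our upper and lower exponents do not match, and we make no claim about the numerical performance of the estimator at moderate $N$.

## A Appendix

Throughout, $N$ is sufficiently large.

### A.1 Proof of Theorem 2.1

We first turn a sequence with vanishing moments into two indistinguishable populations.

**Lemma A.1.** *Let $J_0\le J$ and $m>0$. Suppose that $g_0,\dots,g_{J_0}$ satisfy $g_0=1$ and $\sum_jg_j\binom ji=0$ for all integers $0\le i<m$. Put*
$$
G=\sum_{j\ge1}w(j)|g_j|,\qquad \gamma=\frac{eJ_0^2}{m\lambda_*}.
$$
*If $G\le N^{1/3}$, $\gamma\le1/2$ and $\gamma^m\le N^{-3}$, then $R_N\ge c/G$, where $c$ depends only on $w,B$.*

*Proof.* Let $\varepsilon=\min\{a,B-w(1)\}$ and $\tau=\varepsilon N/G$. Since $w\ge a$ and $\sum_{j\ge1}g_j=-1$,
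$$
\tau\le\tau\sum_{j\ge1}|g_j|\le N.
$$
For $j\ge1$ put $\nu_j^\pm=2N\,\mathbb 1\{j=1\}+\tau g_j^\pm$, where $g^\pm$ are the positive and negative parts of $g$. The total masses $\kappa^\pm$ lie in $[2N,3N]$ and differ by $\tau$. The laws $\rho^\pm=\nu^\pm/\kappa^\pm$ satisfy (1), because their $w$-moments are at most $w(1)+\varepsilon/2$.

Let $P^\pm$ be the law of the data when $K\sim\mathrm{Poisson}(\kappa^\pm)$ and $\rho=\rho^\pm$. The numbers of entities of each size are then independent Poisson variables with means $\nu_j^\pm$.

We compare $P^\pm$ using the convolution calculus of Poisson approximation [12]. Finite signed measures on record collections form a commutative Banach algebra under superposition, denoted $*$, with the total variation norm. Let $Q_j$ be the law of one cluster of size $j$, so that $Q_0$ is the unit. Let $\Pi$ be the law of a Poisson process with intensity $2N\bar\phi$. Then
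$$
P^\pm=\Pi*\exp(S^\pm),\qquad S^\pm=\tau\sum_{j\ge1}g_j^\pm(Q_j-Q_0).
$$
Now
$$
\exp(S^+)-\exp(S^-)=(S^+-S^-)*\int_0^1\exp\{tS^++(1-t)S^-\}\,dt,
$$
and the integral is a probability measure. Therefore
$$
\|P^+-P^-\|\le\tau\Big\|\sum_{j\ge0}g_j\,\Pi*Q_j\Big\|. \tag{4}
$$

By convexity, it suffices to bound the right side uniformly with the feature $\mu$ of the extra cluster held fixed. Put $q(y)=\phi(y\mid\mu)/\{2N\bar\phi(y)\}$. By the Mecke formula, adding $j$ independent records with density $\phi(\cdot\mid\mu)$ to $\Pi$ gives a law whose density with respect to $\Pi$ is
$$
U_j=\sum_{i_1,\dots,i_j\text{ distinct}}q(y_{i_1})\cdots q(y_{i_j}),\qquad U_0=1.
$$
We have $\sum_jU_jt^j/j!=\prod_i\{1+tq(y_i)\}$. Under $\Pi$, for $t,t'\ge0$,
$$
\mathbb E\prod_i\{1+tq(y_i)\}\{1+t'q(y_i)\}=e^{t+t'+\theta tt'},\qquad \theta=2N\int q^2\bar\phi\le1/\lambda_* .
$$
Comparing coefficients gives $\mathbb E\,U_jU_k=\sum_i i!\binom ji\binom ki\theta^i$. Hence
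$$
\mathbb E\Big(\tau\sum_jg_jU_j\Big)^2
=\sum_{i\ge m}i!\,\theta^i\Big\{\tau\sum_jg_j\binom ji\Big\}^2
\le N^2\sum_{i\ge m}\frac{(J_0^2/\lambda_*)^i}{i!}
\le N^2\sum_{i\ge m}\gamma^i\le\frac2N .
$$
By (4) and the Cauchy–Schwarz inequality, $\|P^+-P^-\|\le\sqrt{2/N}$.

It follows that, under one of the two laws, any estimator falls on the wrong side of $(\kappa^++\kappa^-)/2$ with probability at least $1/2-o(1)$. Since $\tau\ge\varepsilon N^{2/3}$, Chebyshev's inequality gives $|K-\kappa^\pm|\le\tau/4$ with probability $1-o(1)$. So with probability at least $1/4$, both $K\in[N,4N]$ and $|\widehat K-K|\ge\tau/4$ hold. Conditioning on $K$ yields $R_N\ge\tau/(64N)$. ∎

**Lemma A.2.** *For $0<\beta<1/2$ there is $A>1$ with the following property. For all integers $n,b\ge1$, there is a sequence $g$ on $\{0,\dots,bn^2\}$ with*
$$
g_0=1,\qquad \sum_j|g_j|e^{j^\beta}\le A^b,\qquad \sum_jg_j\binom ji=0\quad(0\le i<bn/2).
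$$

*Proof.* First let $b=1$. Fix $1<\alpha<1/(2\beta)$, and define $\kappa$ by $\kappa\sum_{l\ge1}l^{-\alpha}=1/2$. Let $d_l$ be the least odd integer that is at least $\kappa nl^{-\alpha}$. The identity
$$
P_l(n^2\sin^2t)=\frac{\sin(d_lt)}{d_l\sin t}
$$
defines a polynomial of degree $(d_l-1)/2\le\kappa nl^{-\alpha}$, with $P_l(0)=1$. All but finitely many $P_l$ equal one, and $P=\prod_lP_l$ has degree at most $n/2$.

For $1\le i\le n$ we have $|P_l(i^2)|\le\min\{1,l^\alpha/(\kappa i)\}$. Every factor with $l\le(\kappa i/e)^{1/\alpha}$ is thus at most $1/e$ in absolute value, so
$$
|P(i^2)|\le\exp\{1-(\kappa i/e)^{1/\alpha}\}. \tag{5}
$$
Define
$$
g_j=\sum_{|i|\le n:\ i^2=j}(-1)^i\,\frac{\binom{2n}{n+i}}{\binom{2n}{n}}\,P(i^2).
$$
Then $g_0=1$. Since $1/\alpha>2\beta$, (5) bounds $\sum_j|g_j|e^{j^\beta}$ by a constant $A$ independent of $n$.

If $Q$ is a polynomial of degree less than $n/2$, then $P(i^2)Q(i^2)$ has degree less than $2n$ in $i$. Its $2n$th finite difference vanishes, so $\sum_jg_jQ(j)=0$. Equivalently, $\sum_jg_jz^j$ has a zero of order at least $n/2$ at $z=1$.

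For general $b$, take the coefficients of the $b$th power of this polynomial. The weighted norm is submultiplicative because $(j+k)^\beta\le j^\beta+k^\beta$. ∎

To prove the theorem, take
$$
n=\Big\lfloor\min\Big\{4L,\sqrt{\lambda_*/(16e^3L)}\Big\}\Big\rfloor,\qquad b=\lceil4L/n\rceil\le8L/n.
$$
Here $n\ge1$ when $\lambda_*/L$ is large enough. Use the sequence of Lemma A.2, with $m=bn/2\ge2L$ and $J_0=bn^2\le32L^2$. Then
$$
\gamma=2ebn^3/\lambda_*\le16eLn^2/\lambda_*\le e^{-2},
$$
so $\gamma^m\le N^{-4}$.

Also $b\le4+C'\sqrt{L^3/\lambda_*}$ for an absolute constant $C'$, and $G\le A^b/a$ by (2). In particular, $G\le N^{1/3}$ when $\lambda_*/L$ exceeds a sufficiently large constant. Lemma A.1 gives the result. ∎

### A.2 Proof of Theorem 3.1

The upper bound is trivial when $\lambda>N^{1/(16p)}$. After the first step of the procedure, we may therefore assume $L\le\lambda\le N^{1/(16p)}$.

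Fix a block. Let $f_*$ be the average of $f$ on it, with $f_*=1$ for names, and put $\nu=(K/N)f_*\rho$. Since $f\le1+B\sqrt p$, this measure satisfies the weighted constraint in step 4. Moreover,
$$
K=N\delta^p\sum_{\text{blocks}}\psi_\nu(1). \tag{6}
$$

**Lemma A.3.** *In each block, with probability at least $1-CN^{-1/8}$,*
$$
\sup_{0\le s\le r}|\Psi_{\widehat\nu-\nu}(s)|\le CN^{-1/(8p)}.
$$

*Proof.* For a function $u$ with values in $[0,1]$, write $\bar u(\mu)=\mathbb E\{u(y)\mid\mu\}$ and $\Lambda(u)=K\int\psi_\rho(\bar u)\,dF$. Independence of the entities gives
$$
\mathbb E\prod_i\{1-u(y_i)\}=\{1-\Lambda(u)/K\}^K. \tag{7}
$$
This is at most $e^{-\Lambda(u)}$. When $\Lambda(u)\le K/2$, it is at least $e^{-\Lambda(u)-\Lambda(u)^2/K}$.

*The mean.* Fix $s\in[0,r]$ and let $u=sh_v\le1/2$. In the Gaussian model, $\bar u(\mu)=se^{-|\mu-v|^2/(4\sigma^2)}$. Within distance $\sigma L$ of $v$ we have $f=f_*+O(\delta)$, and the remaining region contributes $O(\lambda e^{-L^2/8})$ to $\Lambda(u)$. Thus
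$$
\Lambda(sh_v)=\lambda\{\Psi_\nu(s)+O(\delta)\}.
$$
For names this holds with no error term. In both cases (7) gives
$$
\log\mathbb EZ_v(s)=-\lambda\{\Psi_\nu(s)+O(N^{-1/(4p)})\}. \tag{8}
$$
In particular, the means $\mathbb EZ_v(s)$ within a block are within a constant factor of one another.

*The variance.* Let $u'=sh_{v'}$. On $[0,1]$, the first two derivatives of $\psi_\rho$ are bounded in absolute value by $\sum_jj^2\rho_j\le B/a$. Therefore
$$
\Lambda(u)+\Lambda(u')-\Lambda(u+u'-uu')\le\frac{BK}{a}\int\big(\overline{uu'}+\bar u\,\bar u'\big)\,dF .
$$
In the Gaussian model, the right side is at most $C_1\lambda s^2e^{-|v-v'|^2/(8\sigma^2)}$. For names it is at most $C_1\lambda s^2\,\mathbb 1\{v=v'\}$.

Choose $c_0$ so that $C_1c_0^2\le1/8$. Then (7), together with $\lambda^2/N\le N^{-7/8}$, gives
$$
\frac{\mathbb E\,Z_v(s)Z_{v'}(s)}{\mathbb EZ_v(s)\,\mathbb EZ_{v'}(s)}\le
\begin{cases}2N^{1/8},&v=v',\\ 1+N^{-1/2},&v\ne v'.\end{cases}
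$$
A block has at least $cN^{3/4}/(\lambda L^p)\ge N^{5/8}$ indices $v$. Hence
$$
\operatorname{Var}\bar Z(s)\le CN^{-1/2}\{\mathbb E\bar Z(s)\}^2.
$$

*The fit.* By Chebyshev's inequality and a union bound, with probability at least $1-CN^{-1/8}$ we have $|\bar Z(s)/\mathbb E\bar Z(s)-1|\le N^{-1/8}$ at all the points of step 3. By (8), $|\widehat\Psi-\Psi_\nu|\le CN^{-1/(8p)}$ at these points.

Truncating $\nu$ to $j\le N$ makes it feasible and changes $\Psi_\nu$ by $O(1/N)$. So the minimizer satisfies the asserted bound at the points of step 3. Finally, $\Psi_{\widehat\nu-\nu}$ has a bounded derivative on $[0,1]$, and the points have spacing at most $N^{-1/8}$. ∎

**Lemma A.4.** *Let $\Delta$ be a signed measure with $\sum_jj|\Delta_j|\le C_2$, and let $r,\varepsilon\in(0,1]$. If $|\Psi_\Delta|\le\varepsilon$ on $[0,r]$, then $|\psi_\Delta(1)|\le C\varepsilon^{cr}$, with constants depending only on $C_2$ and $p$.*

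*Proof.* On the disc $|1-s|\le1$ we have $|\psi_\Delta(s)|\le C_2|s|$. The disc is convex and contains zero. So $\Psi_\Delta$ is continuous on it, analytic inside it, and satisfies $|\Psi_\Delta(s)|\le C|s|$.

For $\operatorname{Re}\zeta>0$ put
$$
\xi=\sqrt{\zeta^2+r^2/4},\qquad s=\frac{2\xi}{1+\xi},\qquad \Phi(\zeta)=\Psi_\Delta(s).
$$
Since $\operatorname{Re}\xi>0$, the point $s$ lies inside the disc, so $\Phi$ is bounded and analytic. The boundary segment $i[-r/2,r/2]$ is mapped into $[0,r]$, so $|\Phi|\le\varepsilon$ there.

Seen from a real $\zeta\in(0,1]$, this segment has harmonic measure $(2/\pi)\arctan\{r/(2\zeta)\}\ge r/4$. Subharmonicity of $\log|\Phi|$ gives $|\Phi(\zeta)|\le C\varepsilon^{r/4}$. These values of $\zeta$ cover all $s\in[r,1]$. Consequently
$$
|\Psi_\Delta|\le\varepsilon_1:=C\varepsilon^{r/4}\quad\text{on }[0,1].
$$
This proves the lemma for names.

For Gaussian features we must undo the smoothing. For $t\ge0$, smoothing a second time and using polar coordinates in $\mathbb R^{2p}$ gives
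$$
H(t):=\int_{\mathbb R^p}\Psi_\Delta\big(e^{-t-|x|^2/4}\big)\,dx=\frac{(4\pi)^p}{(p-1)!}\int_0^\infty\psi_\Delta(e^{-t-u})\,u^{p-1}\,du.
$$
Since $|\Psi_\Delta(s)|\le\min(\varepsilon_1,Cs)\le C\sqrt{\varepsilon_1s}$, we have $|H|\le C\sqrt{\varepsilon_1}$. Also $H^{(p)}(t)=(-4\pi)^p\psi_\Delta(e^{-t})$, which has a bounded derivative.

The $p$th forward difference of $H$ at zero, with step $\eta$, therefore gives
$$
|\psi_\Delta(1)|\le C\sqrt{\varepsilon_1}\,\eta^{-p}+C\eta .
$$
Take $\eta=\varepsilon_1^{1/(2p+2)}$. ∎

Apply the two lemmas to $\Delta=\widehat\nu-\nu$. As $|\psi_\Delta(1)|\le C$ always,
$$
\mathbb E|\psi_\Delta(1)|\le Ce^{-crL}+CN^{-1/8}.
$$
In terms of the original crowding, $rL\asymp\min\{L,\sqrt{L^3/\lambda}\}$. Summing over blocks and using (6) proves the upper bound. The remaining assertions follow from Theorem 2.1 and (3). ∎

### A.3 Proof of Theorem 3.2

*Necessity.* If the condition fails, then by (3), $\lambda_*\ge N^\theta$ along a subsequence, for some $\theta>0$. Fix an integer $m>3/\theta$, and let $g$ be the coefficients of $(1-z)^m$. In Lemma A.1 we have $J_0=m$, $G$ is constant, and $\gamma=em/\lambda_*$. Its hypotheses eventually hold, so $R_N$ does not tend to zero.

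*Sufficiency.* Now Lemma A.3 applies, with $r=N^{-o(1)}$. By (6), it is enough to show that $\psi_{\Delta}(1)\to0$ for every sequence $\Delta=\Delta^{(N)}$ with
$$
\sum_j|\Delta_j|e^{\sqrt j}\le C,\qquad \sup_{[0,r]}|\Psi_\Delta|\le CN^{-1/(8p)}.
$$

For each fixed order, the derivatives of $\Psi_\Delta$ are uniformly bounded on $[0,1]$. For fixed $k\ge1$, the $k$th forward difference with step $r/L$ shows that
$$
\Psi_\Delta^{(k)}(0)=O\{N^{-1/(8p)}(L/r)^k+1/L\}\to0 .
$$
This derivative is a fixed nonzero multiple of $\sum_j\Delta_j\binom jk$.

Every subsequence has a further subsequence converging coordinatewise to some $\Delta^\infty$ with $\sum_j|\Delta_j^\infty|e^{\sqrt j}\le C$. The total mass and all moments converge too. Thus $\sum_j\Delta_j^\infty j^k=0$ for all $k\ge1$.

We finish with the classical argument for Hardy's criterion. The function $t\mapsto\sum_j\Delta_j^\infty\cos(t\sqrt j)$ is analytic for $|\operatorname{Im}t|<1$. All its derivatives of positive order vanish at zero, so it is constant. Its average over $[0,T]$ tends to zero as $T\to\infty$. Hence its value at zero, $\sum_j\Delta_j^\infty$, is zero. ∎

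### A.4 Proof of Theorem 3.3

Put $D=\log(2+\lambda/L^3)\ge\log2$.

*Necessity.* Suppose that, along a subsequence, $\lambda\ge\varepsilon L^3$ and $\sqrt J\ge\varepsilon L/D$ for some $\varepsilon>0$.

If $L/D$ is bounded along a further subsequence, then $\lambda$ is at least a positive power of $N$ there. The necessity argument of Section A.3 applies, because $J\to\infty$.

Otherwise $L/D\to\infty$. For a small fixed $\eta\in(0,1)$, use Lemma A.2 with $n=\lfloor\eta L/D\rfloor$ and $b=\lceil12/\eta\rceil$. Eventually $m=bn/2\ge3L/D$, and by (3),
$$
J_0=bn^2\le13\eta L^2/D^2,\qquad \gamma=2ebn^3/\lambda_*\le C\eta^2L^3/\lambda .
$$
Since $e^D\le(1+2/\varepsilon)\lambda/L^3$, we can choose $\eta$ so that $J_0\le J$ and $\gamma\le e^{-D}\le1/2$. Then $\gamma^m\le N^{-3}$, and $G\le A^b/a$ is bounded. By Lemma A.1, $R_N$ does not tend to zero.

*Sufficiency.* The upper bound in Theorem 3.1 remains valid under a cap. Passing to subsequences, we may therefore assume that $\lambda\ge L$ and $\sqrt J\,D/L\to0$. Then $\lambda=N^{o(1)}$, so Lemma A.3 applies.

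Work on the event of that lemma, and put $\Delta=\widehat\nu-\nu$. The function $\Psi_\Delta$ is now a polynomial. Since $|1-(1-s)^j|\le j|s|(1+|s|)^{j-1}$,
$$
|\Psi_\Delta(s)|\le Ce^{J|s|}\qquad\text{for complex }|s|\le1 .
$$

Fix $T\ge3$, and put
$$
r_1=TD/L,\qquad r_2=\min(r,r_1),\qquad q=4r_1/r_2 .
$$
Then $r_1\to0$. Since $r_1/r=(TD/c_0)\sqrt{\lambda/L^3}$, we have $\log(2q)\le CD\log T$.

Consider the map $s=r_2(z+2+z^{-1})/4$. It sends the unit circle onto $[0,r_2]$, and the circle $|z|=2q$ into $|s|\le3r_1$. The image of the real interval $[1,q]$ contains $[r_2,r_1]$. Hadamard's three circles theorem gives
$$
\sup_{[0,r_1]}|\Psi_\Delta|\le C\exp\Big\{-\frac{L\log2}{8p\log(2q)}+3Jr_1\Big\}\le C\exp\Big\{-\frac{cL}{D\log T}\Big\}
$$
for large $N$, because $Jr_1=o(L/D)$.

Lemma A.4 on the interval $[0,r_1]$ now yields $|\psi_\Delta(1)|\le C\exp(-cT/\log T)$. By (6),
$$
\limsup_N R_N\le C\exp(-cT/\log T).
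$$
The constants do not depend on $T$, so letting $T\to\infty$ completes the proof. ∎
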